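\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\vp}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Rosenthal-type Gaussian rearrangement inequality\\ for functions of independent random variables}
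\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any function $Y$ of finitely many independent random variables with a finite moment of order $t>2$ is shown to be the sum of a nondecreasing function $T$ of one standard normal variable $Z$ and a remainder. Here $T'(Z)^2$ is dominated, in the increasing convex order and with constant $1$, by the Efron--Stein sum of the conditional variances of $Y$. The $t$th absolute moment of the remainder is at most a constant depending only on $t$ times the sum of the $t$th absolute moments of the one-coordinate fluctuations of $Y$. Rosenthal-type inequalities with the best possible coefficient of the variance term follow. Applications are given to separately Lipschitz functions, to isoperimetry in products of bounded metric spaces, and to norms of sums of bounded independent random vectors in 2-smooth Banach spaces.
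\end{abstract}

\section{Introduction, summary, and discussion}\label{intro}

Let $X_1,\dots,X_n$ be independent random variables (r.v.'s) with values in arbitrary measurable spaces $\X_1,\dots,\X_n$, and let $Y:=g(X_1,\dots,X_n)$ for a measurable real-valued function $g$. Write $\E^{(i)}$ for integration with respect to $X_i$ alone. For a square-integrable $Y$, introduce
\[
d_i:=Y-\E^{(i)}Y,\qquad V:=\sum_{i=1}^n\E^{(i)}d_i^2,\qquad\text{and}\qquad A^{(t)}:=\sum_{i=1}^n\E|d_i|^t .
\]
The Efron--Stein inequality \cite{ES} says that $\Var Y\le\E V$. If $Y$ is a sum of independent r.v.'s, then $V^{t/2}$ and $A^{(t)}$ are the two terms of Rosenthal's bound on $\E|Y-\E Y|^t$.

Let $F$ be the distribution function of $Y$, and let $Q(p):=\min\{u\colon F(u)\ge p\}$ for $p\in(0,1)$. On an extension of the probability space there is a r.v.\ $U$, uniform on $(0,1)$, such that $Y=Q(U)$ almost surely (a.s.). With $\Phi$ denoting the standard normal distribution function, put
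\[
Z:=\Phi^{-1}(U)\quad\text{and}\quad q:=Q\circ\Phi,\qquad\text{so that}\quad Y=q(Z)\ \text{a.s.}
\]
Throughout, $\|\cdot\|_t$ is the $L^t$ norm, $K$ stands for positive absolute constants that may differ from place to place, and $K_t$ stands for factors of the form $Kt^2/(t-2)$.

\begin{theorem}\label{th}
Suppose that $Y$ has a finite moment of some order greater than $2$. Then there is a nondecreasing locally absolutely continuous function $T\colon\R\to\R$ such that
\begin{equation}\label{eq:icx}
\E\Psi\big(T'(Z)^2\big)\le\E\Psi(V)
\end{equation}
for all nondecreasing convex $\Psi\colon[0,\infty)\to\R$, and
\begin{equation}\label{eq:ros}
\|Y-T(Z)\|_t\le K_t\,\big(A^{(t)}\big)^{1/t}
\end{equation}
for all real $t>2$. If $|d_i|\le L$ a.s.\ for some real $L$ and all $i$, then also
\begin{equation}\label{eq:bdd}
|q(z)-T(z)|\le KL\,(1+z^2)\quad\text{for all } z\in\R.
\end{equation}
\end{theorem}

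No smoothness, convexity or Lipschitz condition is imposed on $g$, and the constants depend neither on $n$ nor on the laws of the $X_i$'s. If $V\le B^2$ a.s.\ for a real $B\ge0$, then the choice $\Psi(v)=(v-B^2)_+$ shows that $T$ is $B$-Lipschitz.

Theorem~\ref{th} turns a one-dimensional Gaussian inequality into an inequality on every product space, with the same leading constant. For instance, let $\Gamma_t$ be the least constant such that $\|\psi(Z)-\E\psi(Z)\|_t\le\Gamma_t\|\psi'(Z)\|_t$ for all locally absolutely continuous $\psi$ with $\|\psi'(Z)\|_t<\infty$. It is known \cite{Pisier} that $\Gamma_t\le\frac\pi2\|Z\|_t$.

\begin{corollary}\label{cor:mom}
If $t>2$ and $\E|Y|^t<\infty$, then
\begin{align}
\|Y-\E Y\|_t&\le\Gamma_t\,\|\sqrt V\|_t+K_t\big(A^{(t)}\big)^{1/t},\label{eq:mom1}\\
\|Y-\E Y\|_t&\le\|Z\|_t\,\|\sqrt V\|_\infty+K_t\big(A^{(t)}\big)^{1/t}.\label{eq:mom2}
\end{align}
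Neither $\Gamma_t$ nor $\|Z\|_t$ can be decreased, however large a factor depending on $t$ is put in place of $K_t$.
\end{corollary}

The proofs will be found in Section~\ref{proofs}.

The starting point of this work is the paper of Pinelis \cite{Pin}. There, Rosenthal-type bounds are proved for martingales with nonrandom bounds on the conditional variances, and they are applied to separately Lipschitz functions. The coefficient of the variance term is measured against its lower bound $\E|Z|^t$ and found to be close to it for $t\in(2,4]$ when the variance term dominates. Normal-type tail bounds for separately Lipschitz functions were obtained in \cite{Bentkus,Pin06}, also by means of martingales. For general functions of independent r.v.'s, Boucheron, Bousquet, Lugosi and Massart \cite{BBLM} bounded the moments of $Y$ by those of Efron--Stein sums, with constants of the right order in $t$.

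Theorem~\ref{th} controls the increments of the quantile function of $Y$, and not only its moments and tails. Nothing of this kind is true for martingales. Indeed, stop a simple random walk of length $n$ when it leaves $(-c\sqrt n,c\sqrt n)$, and divide the final value by $\sqrt n$. The limit law gives the interval $(-c,c)$ the mass $o(c)$ as $c\downarrow0$. On the other hand, a symmetric law that is a nondecreasing $1$-Lipschitz image of the law of $Z$ gives this interval a mass of at least $\P(|Z|<c)$.

The model for \eqref{eq:icx} is Ehrhard's Gaussian form of the P\'olya--Szeg\H o principle \cite{Ehrhard}; see also \cite{MM}. It says that, if the $X_i$'s are standard normal and $g$ is Lipschitz, then $\E\Psi(q'(Z))\le\E\Psi(|\nabla g|)$ for nondecreasing convex $\Psi$. For $\Psi(v)=(v-B)_+$ and $B$-Lipschitz $g$, this amounts to the isoperimetric inequality of Borell \cite{Borell} and Sudakov and Tsirelson \cite{ST}. That inequality is also a limit case of Theorem~\ref{th}, applied to smooth functions of normalized sums of random signs. For sums of independent real-valued r.v.'s, inequality \eqref{eq:ros} with a linear $T$ follows from Sakhanenko's invariance principle \cite{Sakh}. I do not know of an earlier statement of the form \eqref{eq:icx}--\eqref{eq:ros} for general functions on general product spaces.

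The linear growth of $K_t$ as $t\to\infty$ cannot be improved. To see this, apply \eqref{eq:mom2} to binomial r.v.'s converging to a Poisson r.v.\ $\Pi$ with mean $\vp t$, where $\vp>0$ is small and fixed. This gives $\|\Pi-\vp t\|_t\le\sqrt\vp\,t+2K_t$. For large $t$ and $k=\lceil t/\ln(1/\vp)\rceil$ one has $\P(\Pi=k)\ge e^{-t}\vp^k\ge\vp e^{-2t}$. Hence
\[
\liminf_{t\to\infty}\frac{\|\Pi-\vp t\|_t}{t}\ge e^{-2}\Big(\frac1{\ln(1/\vp)}-\vp\Big)>\sqrt\vp .
\]
Since $|d_i|\le1$ in this example, it also shows that $1+z^2$ in \eqref{eq:bdd} cannot be replaced by a locally bounded function of order $o(z^2)$.

Three limitations should be noted. The constant $K$ given by the proof is large, in contrast with the explicit constants of \cite{Pin}. I do not know whether the factor $1/(t-2)$ is needed. Finally, \eqref{eq:icx} concerns convex functions of the squared derivative, while Ehrhard's principle allows convex functions of the derivative itself.

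The proof starts from Bobkov's functional isoperimetric inequality on the discrete cube \cite{Bobkov}. Versions for other product measures were given by Bobkov and G\"otze \cite{BG}, and martingale proofs of the Gaussian version in \cite{CHL,BM}. Lemma~\ref{lem:bobkov} below is a version that keeps the constant $1$ for small increments, at the price of error terms. It is applied to many smoothed level sets of $Y$ at once. The smoothing uses a quadratic partition of unity, as in the IMS localization formula for Schr\"odinger operators \cite{CFKS}, so that the first-order errors cancel. The function $T$ is then found by a minimax argument.

\section{Application to separately Lipschitz functions and norms of sums}\label{appl}

As in \cite{Pin}, call $g$ \emph{separately Lipschitz} if there are measurable functions $\rho_i$ on $\X_i\times\X_i$ such that replacing the $i$th argument $x_i$ by $\tilde x_i$ always changes $g$ by at most $\rho_i(\tilde x_i,x_i)$. Let
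\[
b_i^2:=\sup_f\Var f(X_i)\qquad\text{and}\qquad B:=\Big(\sum_{i=1}^nb_i^2\Big)^{1/2},
\]
the supremum being over all measurable $f$ with $|f(\tilde x)-f(x)|\le\rho_i(\tilde x,x)$ for all $\tilde x,x$. Thus, $b_i^2$ is the spread constant of \cite{ABS}. It does not exceed the quantity $\E\rho_i(X_i,y_i)^2$ used in \cite{Pin}, for any $y_i\in\X_i$. Clearly, $V\le B^2$ and $\|d_i\|_t\le2\|\rho_i(X_i,x_i)\|_t$ for any $x_i\in\X_i$. So, Theorem~\ref{th} yields

\begin{corollary}\label{cor:lip}
Let $g$ be separately Lipschitz, and suppose that $\E\rho_i(X_i,x_i)^t<\infty$ for some $t>2$, some $x_i\in\X_i$, and all $i$. Then there is a nondecreasing $B$-Lipschitz function $T$ such that
\[
\|Y-T(Z)\|_t\le K_t\Big(\sum_{i=1}^n\E\rho_i(X_i,x_i)^t\Big)^{1/t}.
\]
This applies, in particular, to $Y=\|X_1+\dots+X_n\|$ in any separable Banach space, with $\rho_i(\tilde x,x)=\|\tilde x-x\|$.
\end{corollary}

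\begin{corollary}\label{cor:iso}
Let $(\X_i,\rho_i)$ be separable metric spaces of diameter at most $L$, and give their product the metric $\rho:=\sum_i\rho_i$ and the law of $(X_1,\dots,X_n)$. Take any real $a\le b$ and any Borel sets $S_0$ and $S_1$ of measures at least $\Phi(a)$ and $1-\Phi(b)$, respectively. Then
\[
\rho(S_0,S_1)\le B\,(b-a)+KL\,(1+a^2+b^2).
\]
\end{corollary}

Indeed, if $g$ is the distance to $S_0$, then $q(a)\le0$ and $q(b')\ge\rho(S_0,S_1)$ for all $b'>b$, and one can use \eqref{eq:bdd}.

Consider the powers of a fixed space, with $b_1>0$, and fix $a<b$. Take a $1$-Lipschitz $f$ with $\Var f(X_1)\ge(1-1/n)b_1^2$. By the Berry--Esseen theorem, a sublevel set and a superlevel set of $\sum_if(x_i)$ with the required measures lie at distance at least $B(b-a)-O(1)$. So, the largest possible distance is $b_1(b-a)\sqrt n+O(1)$. For distances of order larger than $\sqrt n$, logarithmic asymptotics were found by Alon, Boppana and Spencer \cite{ABS}; see also \cite{Yu}. On the scale $\sqrt n$, Nakajima \cite[Theorem~1.14]{Nak} obtained a limit statement for products of connected graphs with $k$ vertices, with the constant $(k^2-1)/12$ of the path in place of $b_i^2$.

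The r.v.\ $V$ may be much smaller than $B^2$. Recall that a Banach space is $(2,D)$-smooth, where $D\ge1$, if $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2D^2\|y\|^2$ for all $x$ and $y$. In such a space the Lipschitz constant can be reduced to the weak standard deviation, as for Gaussian vectors.

\begin{corollary}\label{cor:smooth}
Let $X_1,\dots,X_n$ be independent random vectors in a separable $(2,D)$-smooth Banach space, with $\|X_i\|\le a_i$ for positive real $a_i$. Let $Y:=\|X_1+\dots+X_n\|$ and $\si_*^2:=\sup_{\|x^*\|\le1}\sum_i\Var x^*(X_i)$. Then there is a nondecreasing $\si_*$-Lipschitz function $T$ such that a.s.
\[
|Y-T(Z)|\le KD\Big(\sum_{i=1}^na_i^4\Big)^{1/4}(1+Z^2).
\]
\end{corollary}

\section{Proofs}\label{proofs}

We regard the $X_i$'s as the coordinates on the product space. The \emph{$i$th fiber} through a point is obtained by varying its $i$th coordinate. Write $\P^{(i)}$ for the probability on this fiber, and let $\si_i(f):=\big(\E^{(i)}(f-\E^{(i)}f)^2\big)^{1/2}$. For $a\in[0,1]$ let
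\[
I(a):=\Phi'\big(\Phi^{-1}(a)\big)\qquad\text{and}\qquad\h(a):=-a\ln a-(1-a)\ln(1-a).
\]
These functions are concave, symmetric about $1/2$, and zero at $0$ and $1$. One has $I''=-1/I$ and $\h''=-w_0$, where $w_0(a):=1/(a(1-a))$. Also, $I(a)^2\le\min(a,1-a)$, by the Cauchy--Schwarz inequality applied to $I(1-\Phi(z))=\E Z\ind\{Z>z\}$. For $p\in(0,1/4]$, the ratio of $I(p)$ to $p\sqrt{\ln(1/p)}$ lies between two positive absolute constants, whence
\begin{equation}\label{eq:Ih}
p\le KI(p)\qquad\text{and}\qquad p\,\h(2p)\le KI(p)^2.
\end{equation}

\begin{lemma}\label{lem:step}
Let $\xi$ be a r.v.\ with values in $[0,1]$ and mean $a$. Suppose that $\xi-a=\al+\be+\ga$ for bounded r.v.'s $\al,\be,\ga$, where $|\al|\le\de$ for a real $\de$. Take any $z>0$, and put $\vartheta:=\h(a)-\E\h(\xi)$ and $\zeta:=\vartheta/z+2z\E|\ga|$. Then
\[
I(a)^2\le\big(\E I(\xi)+\zeta\big)^2+\big(\|\al\|_2+3\|\be\|_2\big)^2+4\de\vartheta .
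\]
\end{lemma}

\begin{proof}
We may assume that $0<a<1$. For a function $w\ge0$ on $(0,1)$ and $x\in[-a,1-a]$, let $R_w(x):=\int_0^x(x-y)w(a+y)\dd y\ge0$. By Taylor's formula,
\[
I(a)-\E I(\xi)=\E R_{1/I}(\xi-a)\qquad\text{and}\qquad\vartheta=\E R_{w_0}(\xi-a).
\]
Since $I$ is concave and nonnegative, for $a'\in(0,1)$ we have
\[
\frac{I(a)}{I(a')}\le\max\Big(\frac a{a'},\frac{1-a}{1-a'}\Big)\le1+|a'-a|\,w_0(a').
\]
For the same reason, $I(a+y)\ge(1-y/x)I(a)$ for $y$ between $0$ and $x$. These two bounds give, respectively,
\begin{equation}\label{eq:two}
2I(a)R_{1/I}(x)\le x^2+2|x|R_{w_0}(x)\qquad\text{and}\qquad2I(a)R_{1/I}(x)\le2x^2 .
\end{equation}

Let $w_1$ equal $1/I$ on $[\Phi(-z),\Phi(z)]$ and $0$ elsewhere. Then $\int w_1=2z$, so that $R_{w_1}$ is $2z$-Lipschitz. The inequality $\Phi'(y)\ge y(1-\Phi(y))$ shows that $1/I\le w_1+w_0/z$.

Now let $x:=\xi-a$, and let $x'$ be the point of the segment joining $0$ and $x$ that is nearest to $\al+\be$. Then $|x'|\le|\al+\be|$, $|x-x'|\le|\ga|$, and $R_{w_0}(x')\le R_{w_0}(x)$. Hence
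\[
R_{1/I}(x)\le R_{w_1}(x)+R_{w_0}(x)/z\le R_{1/I}(x')+2z|\ga|+R_{w_0}(x)/z .
\]
If $|x'|\le2\de$, apply the first bound in \eqref{eq:two} to $x'$. Otherwise $|x'|\le2|\be|$, and we apply the second. In either case
\[
2I(a)R_{1/I}(x')\le(\al+\be)^2+4\be^2+4\de R_{w_0}(x).
\]
Taking expectations, we get
\[
2I(a)\big(I(a)-\E I(\xi)-\zeta\big)\le\big(\|\al\|_2+3\|\be\|_2\big)^2+4\de\vartheta .
\]
The lemma follows, since $u^2-v^2\le2u(u-v)$ for all real $u$ and $v$.
\end{proof}

\begin{lemma}\label{lem:bobkov}
Let $f$ be a measurable function on the product space with values in $[0,1]$. For each $i$, let $f=\al_i+\be_i+\ga_i$ with bounded measurable summands. Suppose that an integrable function $H\ge0$ and a real $\eta>0$ satisfy, a.s.\ and for all $i$,
\begin{equation}\label{eq:H}
I(f)^2+\sum_{l=1}^n\big(\si_l(\al_l)+3\si_l(\be_l)\big)^2\le H^2
\quad\text{and}\quad|\al_i-\E^{(i)}\al_i|\le\eta\E^{(i)}H .
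\end{equation}
Then
\[
I(\E f)\le\E H+2\eta\,\h(\E f)+4\Big(\h(\E f)\sum_{i=1}^n\E|\ga_i|\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\E_i$ denote the conditional expectation given $X_1,\dots,X_i$. Put $f_i:=\E_if$, $H_i:=\E_iH$, $s_i:=\si_i(\al_i)+3\si_i(\be_i)$, and
\[
G_i:=\Big(I(f_i)^2+\sum_{l\le i}(\E_is_l)^2\Big)^{1/2}.
\]
Fix $i\ge1$. We have $f_i-f_{i-1}=\al+\be+\ga$, where $\al:=\E_i(\al_i-\E^{(i)}\al_i)$ and $\be,\ga$ are defined in the same way. Here $|\al|\le\eta H_{i-1}$ and $\E_{i-1}|\ga|\le2\E_{i-1}|\ga_i|$. By Minkowski's inequality,
\[
(\E_{i-1}\al^2)^{1/2}+3(\E_{i-1}\be^2)^{1/2}\le\E_{i-1}s_i .
\]
For $z>0$, let $\vartheta_i:=\h(f_{i-1})-\E_{i-1}\h(f_i)\ge0$ and $\zeta_i:=\vartheta_i/z+4z\E_{i-1}|\ga_i|$. Apply Lemma~\ref{lem:step} conditionally, and then Jensen's inequality for the Euclidean norm:
\begin{align*}
G_{i-1}^2&\le\big(\E_{i-1}I(f_i)+\zeta_i\big)^2+\sum_{l\le i}(\E_{i-1}s_l)^2+4\eta H_{i-1}\vartheta_i\\
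&\le(\E_{i-1}G_i+\zeta_i)^2+4\eta H_{i-1}\vartheta_i\le(m+2\eta\vartheta_i)^2,
\end{align*}
where $m:=\max(\E_{i-1}G_i+\zeta_i,H_{i-1})$. Therefore
\[
\max(G_{i-1},H_{i-1})\le\E_{i-1}\max(G_i,H_i)+\zeta_i+2\eta\vartheta_i .
\]
Take expectations and sum over $i$. Since $G_0=I(\E f)$, $G_n\le H_n=H$, and $\sum_i\E\vartheta_i\le\h(\E f)$, we obtain
\[
I(\E f)\le\E H+(2\eta+1/z)\,\h(\E f)+4z\sum_i\E|\ga_i| .
\]
Finally, optimize in $z$.
\end{proof}

For a continuous function $k$ on $\R$, let $\overline k(u,v)$ denote its mean value over the segment joining $u$ and $v$, with $\overline k(u,u):=k(u)$.

\begin{lemma}\label{lem:part}
Take any real $r>0$ and $\la>0$, and let $\varrho(u):=\min(u,r-u)$. There is a finite, possibly empty, family of continuous functions $k_j\ge0$ on $\R$ with $m_j:=\int k_j>0$ and the following properties, where $\phi_j(y):=m_j^{-1}\int_y^\infty k_j$.
\begin{enumerate}
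\item[\rm(a)] $\sum_jk_j\le\ind_{(0,r)}$ and $\int_0^r(1-\sum_jk_j)\le K(1+r/\la)$.
\item[\rm(b)] If $k_j(u)k_j(u')>0$, then $\varrho(u)\ge16$ and $\varrho(u')-1\ge\varrho(u)/16$.
\item[\rm(c)] To each $y\in\R$ and each probability measure $\mu$ on $[y-2,y+2]^2$ one can assign, in a measurable way, numbers $\ka_j\ge0$, at most four of them nonzero, such that $\sum_j\ka_j\le\ind_{(0,r)}(y)$ and
\[
\int\big(\overline{k_j}\big)^2\dd\mu\le\ka_j^2,\qquad
\max_{[y-2,y+2]}k_j\le2\ka_j,\qquad
m_j^2I\big(\phi_j(y)\big)^2\le60\la\ka_j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the increasing bijection $\tau\colon(0,r)\to\R$ given by
\[
\tau(u):=\ln\frac u{r-u}+\frac u{\sqrt\la},\qquad\text{so that}\qquad
\tau'(u)=\frac1u+\frac1{r-u}+\frac1{\sqrt\la}.
\]
Since $|\tau''|\le(\tau')^2$ and $\tau'\ge1/\varrho$, both $\ln\tau'$ and $\ln\varrho$ are $1$-Lipschitz as functions of $\tau$. For $j\in\Z$ let $\ell_j:=\tau'(\tau^{-1}(j))$ and $\Omega_j:=\{|\tau-j|<2\}$. Let $\chi_j$ equal $\cos\big(\frac\pi2(\tau-j)\big)$ on $\{|\tau-j|\le1\}$ and $0$ elsewhere on $\R$. Then $\sum_{j\in\Z}\chi_j^2=\ind_{(0,r)}$.

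The ratio $\tau'/\ell_j$ lies in $[e^{-1},e]$ on the support of $\chi_j$ and in $[e^{-2},e^2]$ on $\Omega_j$. So, $\chi_j$ is $5\ell_j$-Lipschitz. Its support has length at most $2e/\ell_j\le2e\sqrt\la$ and lies at distance at least $e^{-2}/\ell_j$ from $\R\setminus\Omega_j$.

Let $C:=1600e^8$, $c_j:=(1-C\ell_j^2)_+$, and $k_j:=c_j\chi_j^2$. Retain only the indices $j$ with $c_j>0$. There are finitely many of them, and they satisfy $1/\ell_j>40e^4$. On $(0,r)$,
\[
0\le1-\sum_jk_j=\sum_{j\in\Z}(1-c_j)\chi_j^2\le\min\big(1,Ce^2(\tau')^2\big),
\]
which gives (a). On the support of a retained $k_j$ we have $\varrho\ge1/\tau'\ge40e^3$, and $\varrho$ varies there by a factor of at most $e^2<8$. This gives (b).

To prove (c), let $\theta_j:=\int\overline{\chi_j^2}\dd\mu$, so that $\sum_j\theta_j\le1$, and define
\[
\ka_j:=c_j\big(\theta_j+400\ell_j^2\,\ind_{\Omega_j}(y)\big).
\]
If $j$ is retained and $y\notin\Omega_j$, then $\chi_j=0$ on $[y-2,y+2]$, and $\ka_j=0$. At most four retained $j$ satisfy $y\in\Omega_j$. If there are any, then $0<y<r$ and
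\[
\sum_j\ka_j\le1-Ce^{-4}\tau'(y)^2+1600e^4\tau'(y)^2=1 .
\]
Let $u$ and $v$ be the least and the greatest value of $\chi_j$ on $[y-2,y+2]$. Then $v-u\le20\ell_j\ind_{\Omega_j}(y)$, and $u^2\le\overline{\chi_j^2}\le v^2$ on the support of $\mu$. Consequently,
\[
\int\big(\overline{\chi_j^2}\big)^2\dd\mu\le(u^2+v^2)\theta_j-u^2v^2\le\theta_j^2+\theta_j(v-u)^2,
\]
the last step being the inequality $(\theta_j-uv)^2\ge0$. Also, $v^2\le2\theta_j+2(v-u)^2$. These bounds prove the first two displayed inequalities of (c). Finally, $k_j$ is unimodal, so that $m_j\min(\phi_j(y),1-\phi_j(y))\le2e\sqrt\la\,k_j(y)$. As $m_j\le2e\sqrt\la$, it follows that $m_j^2I(\phi_j(y))^2\le4e^2\la k_j(y)\le60\la\ka_j$.
\end{proof}

From now on, let $Y$ be as in Theorem~\ref{th}; we may assume that it is not a.s.\ constant. Let $N(s):=\sum_i\P(|d_i|>s)$. Then $0<\int_0^\infty\sqrt N<\infty$. For $p\in(0,1]$, put
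\begin{equation}\label{eq:Delta}
\Delta(p):=\min\Big\{\de>0\colon\int_\de^\infty\sqrt{N(s)}\dd s\le\de\sqrt p\Big\}.
\end{equation}
The function $\Delta$ is nonincreasing, and $\Delta(p/4)\le2\Delta(p)$. Define a measure $\nu$ on $(0,1)$ by
\[
\nu(J):=\int_\R I(F(u))\ind\{F(u)\in J\}\dd u .
\]
Subintervals of $(0,1)$ will be taken in the form $J=[p_0,p_1)$. Then $F(u)\in J$ if and only if $Q(p_0)\le u<Q(p_1)$, and so
\begin{equation}\label{eq:dQ}
Q(p_1)-Q(p_0)=\int_J\frac{\dd\nu}I .
\end{equation}
In the next two lemmas, $p\in(0,1/4]$ is fixed and $\W$ is one of the two \emph{windows} $[p,2p)$ and $[1-2p,1-p)$. On $\W$ the function $I$ is monotone and $I(p)\le I\le2I(p)$. We write $\vee$ for the maximum.

\begin{lemma}\label{lem:core}
For every interval $J\subseteq\W$ and every real $\la>0$,
\[
\nu(J)\le\E(\sqrt V\vee\la)\ind\{U\in J\}+K\Delta(p)I(p)\Big(1+\frac{\nu(J)}{\la p}\Big).
\]
\end{lemma}

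\begin{proof}
By rescaling $Y$ and $\la$, assume that $\Delta(p)=1/2$. Then \eqref{eq:Delta} gives
\begin{equation}\label{eq:N}
N(1)\le p\qquad\text{and}\qquad\int_1^\infty\sqrt N\le\sqrt p .
\end{equation}
Let $J=[p_0,p_1)$. By a shift, assume that $Q(p_0)=0$, and let $r:=Q(p_1)$; the case $r=0$ is trivial. Then $\nu(J)=\int_0^rI(F(u))\dd u$. Up to a null set, $\{0<Y<r\}\subseteq\{U\in J\}$, so that $\P(0<Y<r)\le p$. Take the functions given by Lemma~\ref{lem:part}. We shall apply Lemma~\ref{lem:bobkov} to each $\phi_j(Y)$.

\emph{Step 1: the decomposition.} Let $M_i:=\E^{(i)}Y$, let $Y_i$ be the point of $[M_i-1,M_i+1]$ nearest to $Y$, and let $n_i(s):=\P^{(i)}(|d_i|>s)$. The events
\[
\mathcal R_i:=\{n_i(1)\le1/2\}\qquad\text{and}\qquad\mathcal M_i:=\{1<M_i<r-1\}
\]
do not depend on the $i$th coordinate. With $\xi_{ij}:=\phi_j(Y)-\phi_j(Y_i)$, write $\phi_j(Y)=\al_{ij}+\be_{ij}+\ga_{ij}$, where
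\[
\al_{ij}:=\phi_j(Y_i)\ind_{\mathcal R_i},\qquad
\be_{ij}:=\phi_j(Y_i)\ind_{\mathcal R_i^c}+\xi_{ij}\ind_{\mathcal M_i},\qquad
\ga_{ij}:=\xi_{ij}\ind_{\mathcal M_i^c}.
\]
Let $\G$ be the random set of those $i$ for which $\mathcal R_i$ occurs and $|d_i|\le1$. By Markov's inequality and \eqref{eq:N},
\begin{equation}\label{eq:bad}
\sum_i\P(i\notin\G)\le3N(1)\le3p .
\end{equation}

\emph{Step 2: the majorants.} Fix a point of the product space, and let $W:=\sqrt V\vee\la$. Let $Y_i'$ and $Y_i''$ be the values of $Y_i$ at two independent random points of the $i$th fiber, and let $\E'$ be the expectation over these points. If $i\in\G$, both values lie in $[Y-2,Y+2]$. Since $\si_i(Y_i)\le\si_i(Y)$, the measure
\[
\frac1{2W^2}\sum_{i\in\G}\E'(Y_i'-Y_i'')^2\ind\{(Y_i',Y_i'')\in\cdot\}
\]
has mass at most $1$. Complete it to a probability measure $\mu$ by an atom at $(Y,Y)$. Let the $\ka_j$ correspond to $y=Y$ and this $\mu$. Since $m_j|\phi_j(u)-\phi_j(v)|=|u-v|\,\overline{k_j}(u,v)$, Lemma~\ref{lem:part}(c) gives
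\[
m_j^2\Big(I(\phi_j(Y))^2+\sum_{i\in\G}\si_i(\al_{ij})^2\Big)
\le60\la\ka_j+W^2\ka_j^2\le\big(W\ka_j+30\cdot\ind\{\ka_j>0\}\big)^2 .
\]
By the triangle inequality, the first condition in \eqref{eq:H} therefore holds for the function $H_j$ defined by
\[
m_jH_j:=W\ka_j+30\cdot\ind\{\ka_j>0\}+3S_j+S_j',
\]
where
\[
S_j:=m_j\Big(\sum_{i\in\G}\si_i(\be_{ij})^2\Big)^{1/2}\quad\text{and}\quad
S_j':=m_j\sum_{i\notin\G}\big(\si_i(\al_{ij})+3\si_i(\be_{ij})\big).
\]
The oscillation of $m_j\phi_j(Y_i)$ on the $i$th fiber is at most $\int_{M_i-1}^{M_i+1}k_j$. At the points of the fiber where $|d_i|\le1$, this integral is at most $4\ka_j\le4m_jH_j/\la$. On $\mathcal R_i$ these points have $\P^{(i)}$-probability at least $1/2$, and off $\mathcal R_i$ we have $\al_{ij}=0$. So, the second condition in \eqref{eq:H} holds with $\eta=8/\la$.

\emph{Step 3: the sum of the majorants.} We have
\[
m_j|\xi_{ij}|\le\int k_j(u)\ind\{1\le|u-M_i|<|d_i|\}\dd u .
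\]
Hence, by Minkowski's inequality,
\begin{equation}\label{eq:xi}
m_j\si_i(\xi_{ij})\le\int k_j(u)\ind\{|u-M_i|\ge1\}\sqrt{n_i(|u-M_i|)}\dd u .
\end{equation}
Let $i\in\G$. Then $|u-M_i|\ge|u-Y|-1$, and $\be_{ij}=\xi_{ij}\ind_{\mathcal M_i}$ on the $i$th fiber. Moreover, $\mathcal M_i$ then implies $0<Y<r$. Using Minkowski's inequality again, and $\sum_jk_j\le1$, we get
\[
\sum_jS_j\le\ind\{0<Y<r\}\int_\R\Big(\sum_in_i\big(1\vee(|v|-1)\big)\Big)^{1/2}\dd v .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:N},
\[
\E\sum_jS_j\le\sqrt p\,\Big(4\sqrt{N(1)}+2\int_1^\infty\sqrt N\Big)\le6p .
\]
Next, the oscillation bound of Step~2 gives $\sum_jm_j\si_i(\phi_j(Y_i))\le2$ for every $i$. Together with \eqref{eq:xi}, this yields
\[
\sum_jS_j'\le6\sum_{i\notin\G}\Big(1+\int_1^\infty\sqrt{n_i(s)}\dd s\Big).
\]
By \eqref{eq:bad} and the Cauchy--Schwarz inequality, $\sum_i\E\ind\{i\notin\G\}\sqrt{n_i(s)}\le\sqrt{3pN(s)}$. So $\E\sum_jS_j'\le Kp$. Altogether, the $H_j$ are integrable, and
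\begin{equation}\label{eq:sumH}
\sum_jm_j\E H_j\le\E W\ind\{U\in J\}+Kp .
\end{equation}

\emph{Step 4: the terms $\ga_{ij}$.} Suppose that $\ga_{ij}\ne0$. Then $M_i\le1$ or $M_i\ge r-1$, and some $u'$ with $k_j(u')>0$ lies strictly between $M_i$ and $Y$. Thus $|d_i|>\varrho(u')-1$. Since $|\ga_{ij}|\le1$, Lemma~\ref{lem:part}(b) shows that $\sum_i\E|\ga_{ij}|\le N(\varrho(u)/16)$ whenever $k_j(u)>0$. Therefore
\begin{equation}\label{eq:sumga}
\sum_jm_j\Big(\sum_i\E|\ga_{ij}|\Big)^{1/2}\le\int_{\{\varrho\ge16\}}\sqrt{N(\varrho(u)/16)}\dd u\le32\sqrt p .
\end{equation}

\emph{Step 5: conclusion.} The number $\E\phi_j(Y)=m_j^{-1}\int k_jF$ lies in $J$, so that $\h(\E\phi_j(Y))\le\h(2p)$. By Jensen's inequality, $\int k_jI(F)\le m_jI(\E\phi_j(Y))$. Apply Lemma~\ref{lem:bobkov}, sum over $j$, and use \eqref{eq:sumH}, \eqref{eq:sumga}, Lemma~\ref{lem:part}(a), and $\sum_jm_j\le r$. The result is
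\[
\nu(J)\le\E W\ind\{U\in J\}+K\Big(p+\frac r\la\,\h(2p)+\sqrt{p\,\h(2p)}+I(p)\Big(1+\frac r\la\Big)\Big).
\]
Now the lemma follows from \eqref{eq:Ih} and the inequality $r\le\nu(J)/I(p)$.
\end{proof}

\begin{lemma}\label{lem:minimax}
There is a measurable function $s\ge0$ on $\W$ such that
\begin{equation}\label{eq:maj}
\int_\W(s^2-c)_+\le\E(V-c)_+\ind\{U\in\W\}\quad\text{for all }c\ge0
\end{equation}
and $\nu(J)\le\int_Js+K\Delta(p)I(p)$ for all intervals $J\subseteq\W$.
\end{lemma}

\begin{proof}
Let $\vp:=K\Delta(p)I(p)$, with the constant $K$ of Lemma~\ref{lem:core}, and let $v(x):=\E(V\mid U=x)$. Step functions will be right-continuous and extended by $0$ to $\R$, and $\TV$ will denote their total variation on $\R$.

\emph{Step 1.} Fix an interval $J\subseteq\W$. Let $\bar s$ be the square root of the mean value of $v$ over $J$, and let $\la:=\bar s/4$. For a subinterval $J'$ of $J$, put $E:=\E(\sqrt V\vee\la)\ind\{U\in J'\}$. By the Cauchy--Schwarz inequality, $E\le(\bar s+\la)p=5\la p$. Lemma~\ref{lem:core}, with $\la':=\la+2\vp/p$ in place of $\la$, gives
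\[
\nu(J')\le E+3\vp+\frac{\vp\,\nu(J')}{\la'p}.
\]
The last term is at most $\nu(J')/2$. Hence $\nu(J')\le2E+6\vp\le10\la'p$. Substituting this back, we find that
\begin{equation}\label{eq:13}
\nu(J')\le\E(\sqrt V\vee\la)\ind\{U\in J'\}+13\vp .
\end{equation}

\emph{Step 2.} Let $\om$ be a positive step function on $J$ with $\max\om\le2\min\om$. We claim that some $s\ge0$ on $J$ satisfies \eqref{eq:maj} with $J$ in place of $\W$, and also
\begin{equation}\label{eq:block}
\int_J\om\dd\nu\le\int_J\om s+\tfrac{13}2\,\vp\TV(\om\ind_J).
\end{equation}
Applying \eqref{eq:13} to the components of the sets $\{\om>\theta\}$ and integrating over $\theta>0$, we get
\[
\int_J\om\dd\nu\le\E\om(U)(\sqrt V\vee\la)\ind\{U\in J\}+\tfrac{13}2\,\vp\TV(\om\ind_J).
\]
If $\bar s=0$, the expectation vanishes, and we take $s=0$. Otherwise let $s:=\min\big(\sqrt v\vee(\bar s/2),\Lambda\big)$, where $\Lambda\in[\bar s,\infty]$ is chosen, by continuity, so that $\int_Js^2=\int_Jv$.

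For $c\ge\bar s^2/4$ we have $(s^2-c)_+\le(v-c)_+$ pointwise. For smaller $c$ we have $\int_J(s^2-c)_+=\int_J(v-c)$. So, \eqref{eq:maj} holds on $J$, by Jensen's inequality.

Since $s\ge2\la$, we have $\sqrt x\vee\la\le(x+s^2)/(2s)$ for all $x\ge0$. The expectation above is thus at most
\[
\int_J\om s+\int_J\frac\om{2s}\,(v-s^2).
\]
Where $v>s^2$, we have $s\ge\bar s$, and so $\om/(2s)\le(\min\om)/\bar s$. Where $v<s^2$, we have $s=\bar s/2$, and so $\om/(2s)\ge(\min\om)/\bar s$. As $\int_J(v-s^2)=0$, the last integral is nonpositive. This proves the claim.

\emph{Step 3.} Let $\mathcal S$ be the set of all nonnegative $s\in L^2(\W)$ satisfying \eqref{eq:maj}. It is convex, closed and bounded, hence weakly compact. Let $\mathcal C$ be the convex hull of the indicators of the subintervals of $\W$.

Take any $\om\in\mathcal C$; then $\TV(\om)\le2$. Going from left to right, cut the set $\{\om>0\}$ into intervals $J$, each as long as possible subject to $\max_J\om\le2\min_J\om$. By this maximality, the absolute values of the jumps of $\om$ inside $J$ and at its right end add up to at least $\frac12\max_J\om$. Hence $\sum_J\max_J\om\le4$, and
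\[
\sum_J\TV(\om\ind_J)\le\TV(\om)+2\sum_J\max_J\om\le10 .
\]
Piece together the functions of Step~2, with $s=0$ where $\om=0$. By \eqref{eq:block}, this gives an $s\in\mathcal S$ with $\int\om\dd\nu-\int\om s\le65\vp$.

The left-hand side here is affine in each of $s$ and $\om$ and weakly continuous in $s$. Also, $\mathcal S$ is compact and convex, and $\mathcal C$ is convex. Under these conditions the minimax theorem \cite{Fan} allows one to interchange $\sup_{\om\in\mathcal C}$ and $\min_{s\in\mathcal S}$. So, a single $s\in\mathcal S$ serves for all $\om\in\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th}]
The windows with $p=2^{-2},2^{-3},\dots$ partition $(0,1)$. Define $s$ on each of them by Lemma~\ref{lem:minimax}. Then
\begin{equation}\label{eq:hinge}
\E\big(s(U)^2-c\big)_+\le\E(V-c)_+\quad\text{for all }c\ge0 .
\end{equation}
Let $J=[p_0,p_1)$ lie in a window. There $1/I$ is monotone and at most $1/I(p)$. Apply the bound of Lemma~\ref{lem:minimax} to the intervals $J\cap\{1/I>\theta\}$, with their left ends adjoined, and integrate over $\theta\in(0,1/I(p))$. By \eqref{eq:dQ},
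\[
Q(p_1)-Q(p_0)\le\int_J\frac sI+K\Delta(p).
\]
Put
\[
T_0(z):=\int_0^zs(\Phi(y))\dd y=\int_{1/2}^{\Phi(z)}\frac sI
\qquad\text{and}\qquad
\mathcal E(z):=\int_{1-\Phi(|z|)}^1\Delta(x)\frac{\dd x}x .
\]
The interval with ends $1/2$ and $\Phi(z)$ meets only windows with $2p>w:=1-\Phi(|z|)$. The sum of $\Delta(p)$ over these windows is at most $K\int_{w/4}^{1/4}\Delta(x)\dd x/x\le K\mathcal E(z)$. Therefore
\begin{equation}\label{eq:incr}
q(b)-q(a)\le T_0(b)-T_0(a)+K\mathcal E(z)
\end{equation}
whenever $a\le b$ and both lie between $0$ and $z$. Define
\[
T(z):=\begin{cases}
\inf_{0\le a\le z}\big(q(a)+T_0(z)-T_0(a)\big)&\text{if }z\ge0,\\[2pt]
\sup_{z\le b\le0}\big(q(b)+T_0(z)-T_0(b)\big)&\text{if }z\le0 .
\end{cases}
\]
Since $q$ and $T_0$ are nondecreasing, $0\le T(z')-T(z)\le T_0(z')-T_0(z)$ for $z\le z'$. Thus $T$ is locally absolutely continuous, and $0\le T'(Z)\le s(U)$ a.s. Every nondecreasing convex $\Psi$ on $[0,\infty)$ is a constant plus a nonnegative mixture of the functions $(\cdot-c)_+$ with $c\ge0$. So, \eqref{eq:icx} follows from \eqref{eq:hinge}.

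By \eqref{eq:incr} and the definition of $T$,
\begin{equation}\label{eq:master}
|q(z)-T(z)|\le K\mathcal E(z)\quad\text{for all }z\in\R .
\end{equation}
If $|d_i|\le L$ for all $i$, then $\Delta\le L$ and $\mathcal E(z)\le-L\ln(1-\Phi(|z|))\le KL(1+z^2)$. This proves \eqref{eq:bdd}.

For \eqref{eq:ros}, we use Hardy's inequality
\[
\int_0^\infty x^{b-1}\Big(\int_x^\infty f\Big)^a\dd x\le\Big(\frac ab\Big)^a\int_0^\infty x^{b-1}\big(xf(x)\big)^a\dd x,
\]
valid for $f\ge0$, $a\ge1$ and $b>0$. The r.v.\ $1-\Phi(|Z|)$ is uniform on $(0,1/2)$, so the case $(a,b)=(t,1)$ gives $\E\mathcal E(Z)^t\le2t^t\int_0^1\Delta^t$. By \eqref{eq:Delta}, the set $\{p\colon\Delta(p)>\de\}$ has measure at most $\de^{-2}\big(\int_\de^\infty\sqrt N\big)^2$. So, the case $(a,b)=(2,t-2)$ gives
\begin{align*}
\int_0^1\Delta^t&\le\int_0^\infty t\de^{t-3}\Big(\int_\de^\infty\sqrt N\Big)^2\dd\de\\
&\le\Big(\frac2{t-2}\Big)^2\int_0^\infty t\de^{t-1}N(\de)\dd\de=\Big(\frac2{t-2}\Big)^2A^{(t)} .
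\end{align*}
Since $(2/(t-2))^{2/t}\le t/(t-2)$, inequality \eqref{eq:ros} follows from \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mom}]
Let $\xi:=T(Z)-\E T(Z)$. Then $\|Y-\E Y\|_t\le\|\xi\|_t+2\|Y-T(Z)\|_t$. By \eqref{eq:icx} with $\Psi(v)=v^{t/2}$, we have $\|\xi\|_t\le\Gamma_t\|\sqrt V\|_t$, and \eqref{eq:mom1} follows.

Suppose that $B:=\|\sqrt V\|_\infty<\infty$. Then $\xi$ and $BZ-\xi$ are nondecreasing functions of $Z$ with mean zero. For $\psi(x):=|x|^t$, convexity and Chebyshev's association inequality give
\[
\E\psi(BZ)-\E\psi(\xi)\ge\E\psi'(\xi)(BZ-\xi)\ge0,
\]
and \eqref{eq:mom2} follows.

For the optimality, let $Z_n$ be the sum of $n$ independent symmetric random signs, divided by $\sqrt n$. Let $Y=\psi(Z_n)$, where now $\psi$ is any smooth function with bounded $\psi'$ and $\psi''$. Then $V=\psi'(Z_n)^2+O(n^{-1/2})$ uniformly, and $A^{(t)}\to0$. By the central limit theorem, any admissible coefficient $c$ of the first term in \eqref{eq:mom1} satisfies $\|\psi(Z)-\E\psi(Z)\|_t\le c\|\psi'(Z)\|_t$. The derivatives of such functions $\psi$ are dense in $L^t$ of the normal law, and so $c\ge\Gamma_t$. For \eqref{eq:mom2}, take $\psi(x)=x$.
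\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Let $c:=D(\sum_ia_i^4)^{1/4}$ and $\psi(x):=\sqrt{\|x\|^2+c^2}$. Take any vectors $x,y$ and a functional $x^*$ with $\|x^*\|\le1$ and $x^*(x)=\|x\|$. The function $\theta\mapsto\|x+\theta y\|^2$ is convex, and by 2-smoothness it becomes concave when $D^2\theta^2\|y\|^2$ is subtracted. It is therefore differentiable, and
\[
\|x+y\|^2\le\|x\|^2+2\|x\|x^*(y)+D^2\|y\|^2 .
\]
Also, $\psi(x)\psi(x+y)\ge\|x\|\,\|x+y\|+c^2\ge\psi(x)^2+\|x\|x^*(y)$. It follows that
\[
0\le\psi(x+y)-\psi(x)-\frac{\|x\|}{\psi(x)}\,x^*(y)\le\frac{D^2\|y\|^2}{2c}.
\]
Let $\tilde Y:=\psi(X_1+\dots+X_n)$. Fix a point of the product space, and let $x$ be the sum of its coordinates. Along the $i$th fiber the sum changes by vectors $y$ with $\|y\|\le2a_i$. Hence $\si_i(\tilde Y)\le\sqrt{\Var x^*(X_i)}+D^2a_i^2/c$, with the same $x^*$ for all $i$, and so $\sum_i\si_i(\tilde Y)^2\le(\si_*+c)^2$. Moreover, $|\tilde Y-\E^{(i)}\tilde Y|\le2a_i\le2c$.

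Since $\tilde Y$ is a continuous strictly increasing function of $Y$, the same $Z$ serves for both. Theorem~\ref{th} gives a nondecreasing $(\si_*+c)$-Lipschitz function $\tilde T$ with $|\tilde Y-\tilde T(Z)|\le Kc(1+Z^2)$ a.s. Let
\[
T:=\tilde T(0)+\frac{\si_*}{\si_*+c}\big(\tilde T-\tilde T(0)\big).
\]
Then $|T(z)-\tilde T(z)|\le c|z|$ and $|Y-\tilde Y|\le c$, which completes the proof.
\end{proof}

\end{document}
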